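# The width of direct simulations of multiset operators in SPARQL, Relational Algebra and Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angles, Gutierrez and Hernández proved that a core fragment of SPARQL, a multiset relational algebra and non-recursive multiset Datalog with negation simulate one another, where a simulation may translate the database first. We ask whether a better database translation can add max-union, min-intersection or arithmetic difference to this equivalence. We consider *direct* simulations, in which the translated query itself returns the right tuples with the right cardinalities. A translation has *width* $w$ if it respects the automorphisms of its input and each fact it produces depends on at most $w$ input constants. Its size is unrestricted and it need not be computable. For each of the three operators and each $k\ge2$, one application of the operator to two $k$-ary path queries has no direct simulation of width $k-1$ in any of the three languages. The bound is tight. Over one ternary relation and for $k\ge3$, a single polynomial-size translation of width $k$ serves all constant-free queries that apply the operators to at most $k$ attributes. Any width that grows without bound serves all queries.

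## 1 Introduction

A query language with duplicates has to say how many copies of each tuple an operator returns. Angles, Gutierrez and Hernández [2] identified one coherent set of choices. They proved the equivalence of three languages:

- SPARQL patterns built from AND, UNION, FILTER, EXCEPT and SELECT;
- Non-Recursive Multiset Datalog with Safe Negation (NRMD¬);
- a Multiset Relational Algebra (MRA).

Three operators in their survey [2, Table 1] are available in SQL but lie outside this equivalence. Table 1 shows them on $R=\{\!\{a,a,a,b\}\!\}$ and $S=\{\!\{a,b,b\}\!\}$.

| Operation | Operator | Cardinality of $x$ | Example |
|---|---|---|---|
| Max-union | $R\sqcup S$ | $\max(R(x),S(x))$ | $\{\!\{a,a,a,b,b\}\!\}$ |
| Min-intersection | $R\cap S$ | $\min(R(x),S(x))$ | $\{\!\{a,b\}\!\}$ |
| Arithmetic difference | $R-S$ | $\max(0,R(x)-S(x))$ | $\{\!\{a,a\}\!\}$ |

*Table 1. The three comparison operators.*

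The equivalence in [2] allows a translation of the database, and a translation can add expressive power. For instance, if it stores each constant once, then duplicate elimination can be written with two uses of EXCEPT. A translation may also count. It can store cardinalities as numbers, together with tables for arithmetic, and it can store the whole answer of any one query. So the familiar argument that first-order logic cannot count does not tell us whether the equivalence extends to the operators of Table 1.

The question is whether *one* translation of the database can serve *all* queries with these operators. We answer it in terms of the number of input constants on which a stored fact may depend.

**Related Work.** The three operators belong to the algebra of Dayal et al. [10]. Albert [1], Grumbach and Milo [12], Libkin and Wong [16], and Console et al. [9] studied their properties and expressive power over a given database. Badia et al. [4] proved versions of Codd's theorem that include arithmetic difference. Libkin [15] showed that no Tarskian semantics is consistent with all the usual multiset operators. Grohe and Schweikardt [11] studied cardinality conditions with at most one free variable.

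The closest result is due to Bertossi et al. [5]. They encode duplicates by tuple identifiers, and show that stratified Datalog cannot represent min-intersection or arithmetic difference over this encoding. Their argument uses the undefinability of a counting property in finite-variable logic, so it does not apply to an encoding that counts. Our lower bound covers every encoding of bounded width, including tuple identifiers together with arbitrary generic views of bounded arity.

Our proof borrows three ideas.

- Quadratic forms over $\mathbb F_2$ with different Arf invariant [3] have different numbers of zeros, but look alike on small subspaces. This phenomenon, and polynomial counting formulas like the one in Claim 1, appear in the study of quadratic geometries by Cherlin and Hrushovski [8].
- Moving a twist away from the elements under inspection is the method of Cai, Fürer and Immerman [7] and of Hella's arity hierarchy [13]. Our relabelling of the layers of a graph is also Kilian's randomization of branching programs [14].
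- Supports are used to control invented objects by Blass, Gurevich and Shelah [6].

The twists in [7, 13] are built to be invisible to counting. We need a twist that a single count detects, but that first-order logic misses even when it is given all invariant relations of smaller arity.

**Objectives and Contributions.** Our objective is to determine what a database translation must store so that the three languages can return the answers of queries with comparison operators. All results concern direct simulations (Definition 1) and their width (Definition 2).

**(1)** For each comparison operator and each $k\ge2$, we give a query with $k$ attributes that has no direct simulation of width $k-1$ in SPARQL, NRMD¬ or MRA (Theorem 1). The query compares how often a sequence of edge labels can be read forwards and backwards in a graph. The bound holds on duplicate-free databases, and it survives adding DISTINCT and transitive closure to the target language.

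**(2)** We give matching simulations. Over one ternary relation and for $k\ge3$, the constant-free queries that compare on at most $k$ attributes need width exactly $k$. The whole language can be simulated within a nondecreasing width bound $w(n)\ge3$ if and only if $w$ is unbounded (Theorem 2).

**(3)** As a consequence, for $k\ge3$, comparisons on $k+1$ attributes are strictly more expressive than comparisons on $k$ attributes in constant-free queries over one ternary relation (Corollary 2).

Section 2 defines direct simulations and width. Section 3 gives a common description of the three target languages. Section 4 contains the lower bound, Section 5 the matching simulations, and Section 6 the conclusions. The technical claims are proved in the appendix.

## 2 Preliminaries

### 2.1 Multisets and query languages

We follow the definitions of [2]. A database is a finite multiset of facts, and an RDF graph is a database with one ternary relation and no duplicates. We write $\operatorname{card}(t,M)$ for the cardinality of $t$ in a multiset $M$. For a database $D$, we write $|D|$ for the sum of its cardinalities and $\operatorname{terms}(D)$ for the set of terms that occur in it. The group $\operatorname{Aut}(D)$ consists of the permutations of $\operatorname{terms}(D)$ that preserve the cardinality of every fact.

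MRA has selection, projection, renaming, natural join, arithmetic union $\cup$, and except $\setminus$. Projection and union add cardinalities, and join multiplies them. The expression $E_1\setminus E_2$ keeps all copies of those tuples of $E_1$ that do not occur in $E_2$. The SPARQL operators FILTER, SELECT, AND, UNION and EXCEPT act in the same way on multisets of partial mappings. In NRMD¬, the cardinality of a fact is its number of derivation trees.

For $\circ\in\{\sqcup,\cap,-\}$, let $\mathrm{MRA}^\circ$ be MRA extended with $\circ$, applied to operands with equal attributes. Let $\mathrm{MRA}^+$ be MRA extended with all three operators. The fragments $\mathrm{MRA}^\circ_k$ and $\mathrm{MRA}^+_k$ consist of the constant-free expressions in which the operands of every comparison operator have at most $k$ attributes. Other subexpressions may have any number of attributes.

### 2.2 Direct simulations

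A simulation in the sense of [2] consists of a query translation $f$, a database translation $g$ and an answer translation $h$ such that
$$\operatorname{Eval}(Q,D)=h(\operatorname{Eval}(f(Q),g(D))).$$
No lower bound is possible if $h$ is unrestricted. To simulate $E_1\circ E_2$, the query $f(Q)$ could return both operands, and $h$ could apply $\circ$. We therefore require the translated query to compute the answer.

The terms of a target database come from three disjoint, countably infinite sets:

- the *constants*, from which source databases are built;
- the *reserved terms*, such as vocabulary IRIs, numerals and $\bot$;
- the *fresh terms*, which serve as identifiers and are not mentioned in queries.

For a tuple $t$, let $\mu_t$ be the same tuple read as a target answer, with one variable for each attribute.

**Definition 1 (Direct simulation).** A pair $(f,g)$ is a *direct simulation* of a set of queries if, for every query $Q$ in the set, every source database $D$, and every tuple $t$ over the attributes of $Q$ with values in $\operatorname{terms}(D)$,
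$$\operatorname{card}(t,\operatorname{Eval}(Q,D))=\operatorname{card}(\mu_t,\operatorname{Eval}(f(Q),g(D))).$$

Other target answers are ignored, such as the mapping that [2] uses to record the schema. The two simulations of MRA in [2] are direct.

### 2.3 The width of a database translation

**Definition 2 (Width).** A target database $G$ has *width $w$ over* a source database $D$ if $\operatorname{Aut}(D)$ acts on $\operatorname{terms}(D)\cup\operatorname{terms}(G)$ so that:

1. the action on $\operatorname{terms}(D)$ is the given one, and all other terms that are not fresh are fixed;
2. every automorphism maps each fact of $G$ to a fact of $G$ with the same cardinality;
3. each fact of $G$ has a *support* of size at most $w$, that is, a set $X\subseteq\operatorname{terms}(D)$ such that every automorphism fixing $X$ pointwise fixes all arguments of the fact.

A translation $g$ has width $w(n)$ if $g(D)$ has width $w(|D|)$ over $D$ for every $D$. The width of a simulation is that of its database translation.

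**Example 1.** Suppose that the source relations have arity at most $r$. The translation from MRA to RDF in [2] creates a fresh IRI $u_{F,i}$ for the $i$-th copy of a fact $F$. Let an automorphism $\gamma$ send $u_{F,i}$ to $u_{\gamma F,i}$. The constants of $F$ support all triples about $u_{F,i}$, so this translation has width $r$. The other five translations in [2] also have width $r$.

**Example 2.** We may store any number of views of arity at most $w$, in any language, as long as they commute with isomorphisms. We may add columns with counts or other numbers, attach identifiers to the rows, and store arbitrary tables over reserved terms. The result has width $w$. An identifier may also stand for a set or an equivalence class determined by $w$ constants, and may then have many different supports.

## 3 Cardinality formulas

To treat the three target languages together, we describe their cardinalities by arithmetic expressions.

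### 3.1 Syntax and semantics

*Cardinality formulas* are given by the grammar
$$e::=1\ \mid\ R(\xi_1,\dots,\xi_p)\ \mid\ [\xi_1=\xi_2]\ \mid\ [e=0]\ \mid\ e+e\ \mid\ e\cdot e\ \mid\ \textstyle\sum_x e,$$
where each $\xi_i$ is a variable or a term that is not fresh. The *arity* of a formula is the largest number of free variables in any of its subformulas.

A formula is evaluated on a database $G$ and a finite set $T$ that contains the terms of $G$ and of the formula. An atom denotes the cardinality of a fact in $G$. A bracket is $1$ if its condition holds and $0$ otherwise. Sums range over $T$. Boolean combinations of equalities can be written as formulas with values in $\{0,1\}$.

### 3.2 From SPARQL, NRMD¬ and MRA to cardinality formulas

**Lemma 1.** For every query in SPARQL, NRMD¬ or MRA and all variables $X_1,\dots,X_p$, there is a formula $e(x_1,\dots,x_p)$ that mentions only terms of the query and has the following property. For all $G$ and $T$ as above and all $\bar t\in T^p$, the value $e(\bar t)$ is the cardinality of the answer $\{X_i\mapsto t_i\}_{i\le p}$ on $G$.

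*Proof.* In MRA, a selection multiplies by the formula for its condition, and a projection sums over the removed attributes. Renaming renames a variable. Join, union and except become $e_1\cdot e_2$, $e_1+e_2$ and $e_1\cdot[e_2=0]$.

In NRMD¬, we proceed along the dependency graph. For each rule, multiply the formulas of its positive literals and the formulas $[e=0]$ of its negative literals. Add equality factors for repeated head variables, and sum over the variables that are not in the head. Then add over all rules with the same head predicate.

In SPARQL, we define a formula $e_{P,W}$ for the mappings of a pattern $P$ that have domain $W$. Only finitely many sets $W$ matter.

- For a triple pattern, take the atom if $W$ is its set of variables, and $0$ otherwise.
- For AND, add the products $e_{P_1,W_1}\cdot e_{P_2,W_2}$ over all $W_1\cup W_2=W$.
- For UNION and EXCEPT, take $e_{P_1,W}+e_{P_2,W}$ and $e_{P_1,W}\cdot[e_{P_2,W}=0]$.
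- For FILTER, note that $W$ determines which variables are bound and which equalities raise an error. Hence the condition is true exactly when some fixed Boolean combination of equalities holds, and we multiply by that combination.
- For SELECT $W_0$, add over all $W'$ with $W'\cap W_0=W$ the sum of $e_{P_1,W'}$ over the variables in $W'\setminus W$. ∎

Two natural numbers are *similar*, written $x\simeq y$, if they are both zero, both odd, or both even and positive. Addition, multiplication and the test for zero preserve similarity.

## 4 A lower bound on the width

Fix $k\ge2$. The source schema has one ternary relation $R$. We read a fact $R(x,\ell,y)$ as an edge from $x$ to $y$ with label $\ell$.

### 4.1 The queries

Write $R(A,B,C)$ for $R$ with its attributes renamed to $A,B,C$. The expression
$$\operatorname{Path}(X_1,\dots,X_k)=\pi_{X_1,\dots,X_k}\big(R(Y_0,X_1,Y_1)\Join\dots\Join R(Y_{k-1},X_k,Y_k)\big)$$
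returns each sequence of labels once for every walk that carries it. For $\circ\in\{\sqcup,\cap,-\}$, define
$$Q^\circ_k=\operatorname{Path}(X_1,\dots,X_k)\circ\operatorname{Path}(X_k,\dots,X_1).$$

### 4.2 The databases

Let $m\ge2$ and $V=\mathbb F_2^{2m}$. Consider the quadratic forms
$$q_0(x)=x_1x_2+x_3x_4+\dots+x_{2m-1}x_{2m},\qquad q_1(x)=q_0(x)+x_1+x_2.$$
They have the same polar form $\beta(x,y)=q_\varepsilon(x+y)+q_\varepsilon(x)+q_\varepsilon(y)$, which is bilinear, alternating and nondegenerate. Every linear function on $V$ is $\beta_u=\beta(u,\cdot)$ for a unique $u$. Let $\mathrm{Lin}$ be the set of linear functions. The set of all functions with polar form $\beta$ is
$$\mathrm{Quad}=q_0+\mathrm{Lin}=q_1+\mathrm{Lin}.$$

Summing over one pair of coordinates at a time gives
$$z_\varepsilon:=\sum_{x\in V}(-1)^{q_\varepsilon(x)}=(-1)^\varepsilon2^m.\tag{1}$$
Hence $q_\varepsilon$ has $N_\varepsilon=2^{2m-1}+(-1)^\varepsilon2^{m-1}$ zeros. Put $M=2^{2m-1}+1$. Then $N_1<M<N_0$, the numbers $N_0$ and $N_1$ are even, and $M$ is odd.

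**Definition 3 (Database $D_{k,m}$).** The *labels* form $k$ classes:
$$L_i=\{i\}\times\mathrm{Lin}\quad(1\le i<k),\qquad L_k=\{k\}\times\mathrm{Quad}.$$
The graph has two parts with disjoint sets of nodes, and every edge has cardinality one.

- The *main nodes* are the triples $(i,v,b)$ with $0\le i\le k$, $v\in V$ and $b\in\mathbb F_2$, where $b=0$ if $i\in\{0,k\}$. There is an edge with label $(i,\varphi)\in L_i$ from the main node $(i-1,v,b)$ to the main node $(i,v,b')$ whenever $b'=b+\varphi(v)$.
- The *auxiliary nodes* are $o_1,\dots,o_k$ and $o_0^1,\dots,o_0^M$. For $i\ge2$, each label in $L_i$ labels an edge from $o_i$ to $o_{i-1}$. Each label in $L_1$ labels an edge from $o_1$ to each $o_0^j$.

We identify nodes and labels with distinct constants. For $\varepsilon\in\{0,1\}$, define the label sequence
$$\bar\ell_\varepsilon=\big((1,0),\dots,(k-1,0),(k,q_\varepsilon)\big).$$

**Lemma 2.** For each comparison operator $\circ$, the cardinalities of $\bar\ell_0$ and $\bar\ell_1$ in the answer of $Q_k^\circ$ on $D_{k,m}$ are not similar.

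*Proof.* Along a walk, the class of the label increases in the main part and decreases in the auxiliary part. The walks labelled $(1,\varphi_1),\dots,(k,\varphi_k)$ therefore correspond to the zeros of $\varphi_1+\dots+\varphi_k$. The reversed sequence labels exactly $M$ walks. This gives the following cardinalities.

| | $\bar\ell_0$ | $\bar\ell_1$ |
|---|---|---|
| $Q_k^\sqcup$ | $N_0$ (even) | $M$ (odd) |
| $Q_k^\cap$ | $M$ (odd) | $N_1$ (even) |
| $Q_k^-$ | $N_0-M$ (odd) | $0$ |

In each row the two entries are not similar. ∎

We next describe some automorphisms. Let $\operatorname{Sp}(V)$ be the group of linear bijections that preserve $\beta$. Take $\sigma\in\operatorname{Sp}(V)$ and $\lambda_0,\dots,\lambda_k\in\mathrm{Lin}$ with $\lambda_0=\lambda_k=0$. Fix the auxiliary nodes, and map main nodes and labels by
$$(i,v,b)\mapsto(i,\sigma v,b+\lambda_i(v)),\qquad(i,\varphi)\mapsto\big(i,(\varphi+\lambda_{i-1}+\lambda_i)\circ\sigma^{-1}\big).\tag{2}$$
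This map permutes each class $L_i$ and preserves the equation $b'=b+\varphi(v)$, so it is an automorphism. Applying $(\sigma,\lambda_i)$ and then $(\sigma',\lambda'_i)$ gives $(\sigma'\sigma,\lambda_i+\lambda_i'\circ\sigma)$. These maps thus form a subgroup $\Gamma$ of $\operatorname{Aut}(D_{k,m})$.

The purpose of the construction is the following. A sequence of $k$ labels determines a quadratic form, namely the sum of its functions. The shifts $\lambda_i$ can change any $k-1$ of the labels freely, so a fact supported by $k-1$ constants cannot record the number of zeros of that form. A query can evaluate the form at any vector. However, $q_0$ and $q_1$ admit the same configurations of a bounded number of vectors.

### 4.3 Width $k$ is necessary

**Lemma 3.** For every $s$ there is an $m$ with the following property. Let $G$ have width $k-1$ over $D_{k,m}$. Let $e(x_1,\dots,x_k)$ be a formula of arity at most $s$ that mentions no constant of $D_{k,m}$. Let $T$ consist of the terms of $D_{k,m}$, $G$ and $e$. Then $e(\bar\ell_0)\simeq e(\bar\ell_1)$.

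*Proof.* We may assume $s\ge k$. Appendix A.4 defines when two tuples of terms are linked, and shows that $\bar\ell_0$ and $\bar\ell_1$ are linked. Claim 4 shows that, for all sufficiently large $m$, linked tuples give similar values. ∎

Lemmas 1, 2 and 3 yield the lower bound.

**Theorem 1.** Let $k\ge2$ and $\circ\in\{\sqcup,\cap,-\}$. The query $Q^\circ_k$ has no direct simulation of width $k-1$ in SPARQL, NRMD¬ or MRA. This holds even if the simulation only has to be correct on duplicate-free databases.

*Proof.* Suppose that $(f,g)$ is such a simulation. Let $e$ be the formula that Lemma 1 gives for $f(Q_k^\circ)$, and let $s$ be its arity. Choose $m$ by Lemma 3, and build $D_{k,m}$ from constants that $e$ does not mention. On $g(D_{k,m})$ we have $e(\bar\ell_0)\simeq e(\bar\ell_1)$. Since the simulation is direct, these values are the two cardinalities of Lemma 2, a contradiction. ∎

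**Corollary 1.** Theorem 1 remains true for SPARQL extended with DISTINCT and transitive closure. It also holds for stratified recursive multiset Datalog, provided that all derived facts have finite cardinality.

*Proof.* DISTINCT corresponds to $[[e=0]=0]$. For recursion, observe that $m$ in Lemma 3 depends only on $k$ and $s$. The formula may therefore depend on $G$, as long as its arity is bounded and it mentions only terms of the query.

On a fixed $G$, a transitive closure is reached after finitely many iterations. Likewise, within each stratum, the number of derivation trees of height at most $i$ is eventually constant in $i$. Unfolding these iterations gives a formula whose arity is bounded in terms of the query alone. ∎

## 5 From $\mathrm{MRA}^+$ to SPARQL

Width $k$ suffices for the single query $Q^\circ_k$, since the translation can store its answer. This section shows that one translation can serve infinitely many queries at once. Fix a finite source schema with largest arity $r\ge1$, and a nondecreasing function $w$ with $w(n)\ge r$ for all $n$.

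### 5.1 Translating databases

A *view* of arity $p$ and degree $d\ge1$ assigns a natural number $v(D,\bar a)<(|D|+2)^d$ to each database $D$ and each $\bar a\in\operatorname{terms}(D)^p$. It must be invariant under isomorphisms.

The cardinalities of a constant-free $\mathrm{MRA}^+$ expression form a view. Indeed, a unary operator does not increase the total cardinality, and a binary operator gives at most the sum or the product of two totals. So the number of occurrences of relation names is a degree.

**Definition 4 (Function $g$).** Let $v_1,v_2,\dots$ be views, with arities $p_j$ and degrees $d_j$. Let $|D|=n$. For every tuple $\bar a$ over $\operatorname{terms}(D)$ of length at most $w(n)$, including the empty tuple, take a fresh IRI $u_{\bar a}$. All other new terms below are reserved. The graph $g(D)$ contains:

- $(\mathsf{one},\mathsf{one},\mathsf{one})$, and $(\mathsf{base},\mathsf{base},\#h)$ for $1\le h\le n+2$;
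- $(\mathsf{dom},\mathsf{dom},a)$ for each $a\in\operatorname{terms}(D)$;
- $(u_{\bar a},\mathsf{pos}_i,a_i)$ for each position $i$ of $\bar a$;
- $(u_{\bar a},\mathsf{iso},\langle D,\bar a\rangle)$, where $\langle D,\bar a\rangle$ names the isomorphism class of the pair $(D,\bar a)$;
- $(u_{\bar a},\mathsf{dig}_{j,i},\#h)$ whenever $j\le n$, $0\le i<d_j\le n$, the tuple $\bar a$ has length $p_j$, and $h\ge1$ is at most the $i$-th digit of $v_j(D,\bar a)$ in base $n+2$.

The action $\gamma u_{\bar a}=u_{\gamma\bar a}$ shows that $g$ has width $w(n)$. There are at most $(rn+1)^{w(n)}$ fresh IRIs, and each occurs in at most $w(n)+1+n^2(n+1)$ triples. Hence $g(D)$ has $(n+2)^{O(w(n))}$ triples.

### 5.2 Translating queries

**Lemma 4.** Suppose that $p_j\le w(n)$ for some $n$. Then there is a pattern $P_j$ such that, for every $D$, the answer of $P_j$ on $g(D)$ consists exactly of the mappings $\mu_{\bar a}$, each with cardinality $v_j(D,\bar a)$.

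*Proof.* Write $p=p_j$ and $\bar X=\{?X_1,\dots,?X_p\}$. Let $n_j$ be the least $n$ with $n\ge j$, $n\ge d_j$ and $w(n)\ge p$. The digits of $v_j$ are stored if and only if $|D|\ge n_j$.

*Large databases.* For $0\le i<d_j$, join the triple patterns

- $(?U,\mathsf{dig}_{j,i},?Z_0)$,
- $(?U,\mathsf{pos}_h,?X_h)$ for $1\le h\le p$, and
- $(\mathsf{base},\mathsf{base},?Z_h)$ for $1\le h\le i$,

and select $\bar X$. If $|D|\ge n_j$, the cardinality of $\mu_{\bar a}$ is the $i$-th digit times $(|D|+2)^i$. The UNION of these $d_j$ patterns is therefore correct when $|D|\ge n_j$. It is empty otherwise.

*Small databases.* There are finitely many isomorphism classes of pairs $(D_0,\bar a)$ with $|D_0|<n_j$ and $\bar a$ of length $p$. Fix one, and take a variable $?Y_c$ for each $c\in\operatorname{terms}(D_0)$. Join the triple patterns

- $(?U_{\bar b},\mathsf{iso},\langle D_0,\bar b\rangle)$ and $(?U_{\bar b},\mathsf{pos}_h,?Y_{b_h})$, for all tuples $\bar b$ over $\operatorname{terms}(D_0)$ of length at most $r$ and all their positions $h$, and
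- $(?U_{(a_h)},\mathsf{pos}_1,?X_h)$ for $1\le h\le p$.

Require by a filter that the $?Y_c$ are distinct, select $\bar X$, and call the result $I$.

In a match, the triple for the empty tuple forces $D\cong D_0$. So the values of the $?Y_c$ define a bijection from $\operatorname{terms}(D_0)$ to $\operatorname{terms}(D)$. The other $\mathsf{iso}$ triples force this bijection to preserve all cardinalities. Conversely, every isomorphism gives a match. Thus $I$ returns exactly the $\mu_{\bar a'}$ with $(D,\bar a')\cong(D_0,\bar a)$, possibly with duplicates.

To remove the duplicates, let $A$ be the join of $(\mathsf{one},\mathsf{one},?Z)$ and all $(\mathsf{dom},\mathsf{dom},?X_h)$, with $\bar X$ selected. This pattern returns every tuple over $\operatorname{terms}(D)$ once. So $A\ \mathrm{EXCEPT}\ (A\ \mathrm{EXCEPT}\ I)$ returns each answer of $I$ once. Take $v_j(D_0,\bar a)$ copies of this pattern.

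The pattern $P_j$ is the UNION of these copies, over all the classes, and of the pattern for large databases. ∎

**Lemma 5.**

(a) For every $k\ge r$, the language $\mathrm{MRA}^+_k$ has a direct simulation in SPARQL of width $k$. Its database translation is computable and has polynomial size.

(b) If $w$ is unbounded, then all of $\mathrm{MRA}^+$ has a direct simulation in SPARQL of width $w(n)$ and size $(n+2)^{O(w(n))}$.

*Proof.* (a) Take $w=k$, and let the views be an effective enumeration of the constant-free expressions with at most $k$ attributes. In an expression of $\mathrm{MRA}_k^+$, replace each outermost comparison subexpression, and each remaining relation name, by its pattern from Lemma 4. Replace the other operators by FILTER, SELECT, AND, UNION, EXCEPT and renaming of variables. Every mapping binds all variables of its subexpression, so these operators agree with those of MRA.

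(b) Let $E$ be an expression with constants $c_1,\dots,c_l$, and let $J\subseteq\{1,\dots,l\}$. For $\bar b=(b_i)_{i\in J}$, modify $E$ by replacing $c_i$ with $b_i$ for $i\in J$, and the other $c_i$ with distinct constants outside $D$. Let $v_{E,J}(D,\bar a\bar b)$ be the cardinality of $\bar a$ in the answer of the modified expression. These functions form a countable family of views, and we apply Definition 4 to it. Since $w$ is unbounded, Lemma 4 gives a pattern for each of them.

In the pattern for $v_{E,J}$, require by a filter that $b_i=c_i$ for $i\in J$, and project away $\bar b$. Then, for each $i\notin J$, replace the current pattern $P$ by
$$P\ \mathrm{EXCEPT}\ \big(P\ \mathrm{AND}\ (\mathrm{SELECT}\ \emptyset\ (\mathsf{dom},?Z,c_i))\big).$$
The result returns the answer of $E$ if $J=\{i: c_i\in\operatorname{terms}(D)\}$, and nothing otherwise. Let $f(E)$ be the UNION over all $J$. ∎

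**Note.** The patterns above remain correct if the IRIs $u_{\bar a}$ are replaced by reserved serial numbers. Each triple then contains at most one constant and no fresh term, but the automorphisms no longer preserve the graph. So Theorem 1 would be false without condition 2 of Definition 2.

### 5.3 The exact width of the comparison operators

The lower and upper bounds meet.

**Theorem 2.** Let the source schema consist of one ternary relation, and let $\circ\in\{\sqcup,\cap,-\}$.

1. For $k\ge3$, the least constant width of a direct simulation of $\mathrm{MRA}^\circ_k$ in SPARQL is $k$.
2. For nondecreasing $w\ge3$, the language $\mathrm{MRA}^\circ$ has a direct simulation in SPARQL of width $w(n)$ if and only if $w$ is unbounded.

*Proof.* Lemma 5 gives the simulations. Since $Q_k^\circ$ belongs to $\mathrm{MRA}^\circ_k$, Theorem 1 excludes width $k-1$. If $w$ is bounded, apply Theorem 1 with $k>\max_n w(n)$. ∎

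**Corollary 2.** For $k\ge3$, the query $Q^\circ_{k+1}$ is not equivalent to any expression of $\mathrm{MRA}^+_k$.

*Proof.* Otherwise Lemma 5(a) would give it a direct simulation of width $k$, contrary to Theorem 1. ∎

## 6 Conclusions

The equivalence of [2] cannot be extended to max-union, min-intersection or arithmetic difference by a direct simulation of bounded width, whatever the size or the computational cost of the database translation. In particular, no collection of materialized generic views of bounded arity makes these operators redundant. This separates them from duplicate elimination, for which one unary view is enough. From three attributes on, each further attribute in a comparison costs exactly one more unit of width.

Our lower bound concerns width, and it gives no lower bound on size. Lemma 5(b) simulates all of $\mathrm{MRA}^+$ in size $n^{O(w(n))}$, where $w$ may grow arbitrarily slowly. We do not know whether polynomial size can be reached by a translation that has unbounded width or does not respect automorphisms. The databases $D_{k,m}$ and queries $Q_k^\circ$ do not settle this, because storing the partial sums $\varphi_1+\dots+\varphi_i$ as new terms makes these queries easy at linear cost.

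## A Proof of claims

This appendix proves Lemma 3. It uses one external result, Witt's theorem [17, Chapter 7]: in a finite-dimensional space with a nondegenerate alternating form, every linear bijection between two subspaces that preserves the form extends to a form-preserving linear bijection of the whole space.

### A.1 Counting the extensions of a tuple

Call the labels and the main nodes of $D_{k,m}$ *moving constants*. For $\varepsilon\in\{0,1\}$, each of them has a *sort* and an *$\varepsilon$-vector*:

| Constant | Sort | $\varepsilon$-vector |
|---|---|---|
| node $(i,v,b)$ | $(i,b)$ | $v$ |
| label $(i,\beta_u)$ with $i<k$ | $i$ | $u$ |
| label $(k,q_\varepsilon+\beta_u)$ | $k$ | $u$ |

For each $\varepsilon$, the constants of any one sort correspond bijectively to $V$.

Let $\bar a$ be a tuple of moving constants with $\varepsilon$-vectors $u_1,\dots,u_p$. Its *type* $\operatorname{tp}_\varepsilon(\bar a)$ consists of:

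- the list of its sorts;
- the set of $c\in\mathbb F_2^p$ with $\sum_i c_iu_i=0$;
- the function $c\mapsto q_\varepsilon(\sum_ic_iu_i)$ on $\mathbb F_2^p$.

Taking all $m$ and $\varepsilon$ together, there are finitely many types of each length. The type of a tuple determines the types of its subtuples. Also $\operatorname{tp}_0(\bar\ell_0)=\operatorname{tp}_1(\bar\ell_1)$, since all the vectors involved are zero.

Write $\operatorname{val}$ for the 2-adic valuation, with $\operatorname{val}(0)=\infty$. Natural numbers with the same valuation are similar.

**Claim 1.** For every $d$, the following holds for all sufficiently large $m$. Let $\operatorname{tp}_0(\bar a)=\operatorname{tp}_1(\bar a')$, and let $\Theta$ be a set of types of a common length between $|\bar a|$ and $d$. Then
$$\operatorname{val}\big|\{\bar b:\operatorname{tp}_0(\bar a\bar b)\in\Theta\}\big|=\operatorname{val}\big|\{\bar b':\operatorname{tp}_1(\bar a'\bar b')\in\Theta\}\big|.$$
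In particular, every extension of one tuple to length at most $d$ is matched by an extension of the other with the same type.

*Proof.* Fix a type $\theta$ and a prefix of it. We show that there is a polynomial $P\in\mathbb Q[z]$ with the following property. For all $m$ and $\varepsilon$, every tuple whose $\varepsilon$-type is that prefix has exactly $P(z_\varepsilon)$ extensions of $\varepsilon$-type $\theta$. The counts for successive entries multiply, so it suffices to add one entry.

Let $U$ be the span of the old vectors, and let $y$ be the new vector. If $\theta$ contains a linear relation that involves $y$, there is exactly one choice of $y$.

Otherwise, since $q_\varepsilon(y+u)=q_\varepsilon(y)+q_\varepsilon(u)+\beta(y,u)$, the type $\theta$ specifies a bit $c$ and a linear function $\alpha$ on $U$. The conditions on $y$ are
$$y\notin U,\qquad q_\varepsilon(y)=c,\qquad\beta(y,u)=\alpha(u)\ \text{ for all }u\in U.$$
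The number of $y\in V$ that satisfy the last two conditions is
$$\frac1{2|U|}\sum_{y\in V}\sum_{u\in U}(-1)^{\beta(y,u)+\alpha(u)}\big(1+(-1)^{q_\varepsilon(y)+c}\big)
=\frac1{2|U|}\Big(z_\varepsilon^2+z_\varepsilon\sum_{u\in U}(-1)^{c+\alpha(u)+q_\varepsilon(u)}\Big).$$
Here we used two identities. The sum $\sum_y(-1)^{\beta(y,u)}$ is $|V|=z_\varepsilon^2$ for $u=0$, and is $0$ otherwise. By (1),
$$\sum_y(-1)^{q_\varepsilon(y)+\beta(y,u)}=\sum_y(-1)^{q_\varepsilon(y+u)+q_\varepsilon(u)}=(-1)^{q_\varepsilon(u)}z_\varepsilon.$$
The type $\theta$ determines $|U|$, the remaining sum over $U$, and the number of solutions inside $U$, which we subtract. This gives $P$.

Summing over the types in $\Theta$ that have the right prefix, the two counts in the claim are $P(2^m)$ and $P(-2^m)$ for a single polynomial $P$. This polynomial belongs to a finite list that depends only on $k$ and $d$. If $P=0$, both counts are zero. Otherwise let $\rho z^i$ be its nonzero term of lowest degree. For large $m$, all other terms have larger valuation at $z=\pm2^m$. Both counts then have valuation $\operatorname{val}(\rho)+im$. ∎

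### A.2 Automorphisms that ignore one class of labels

Let $\varepsilon,\varepsilon'\in\{0,1\}$ and $\sigma\in\operatorname{Sp}(V)$. The function
$$\lambda=q_\varepsilon+q_{\varepsilon'}\circ\sigma$$
is linear, because its two summands have the same polar form. For $1\le j\le k$, let $\gamma_j\in\Gamma$ be the map (2) given by $\sigma$, with $\lambda_i=\lambda$ for $j\le i<k$ and $\lambda_i=0$ otherwise.

**Claim 2.** Let $\operatorname{tp}_\varepsilon(\bar a)=\operatorname{tp}_{\varepsilon'}(\bar a')$. Then some $\sigma\in\operatorname{Sp}(V)$ maps the $\varepsilon$-vectors of $\bar a$ to the corresponding $\varepsilon'$-vectors of $\bar a'$. For every such $\sigma$ and every $j$, we have $\gamma_ja_h=a'_h$ whenever $a_h\notin L_j$.

*Proof.* Let $U$ be the span of the $\varepsilon$-vectors of $\bar a$. The types are equal, so the correspondence between the vectors extends to an injective linear map on $U$ that carries $q_\varepsilon$ to $q_{\varepsilon'}$. This map preserves $\beta$, and Witt's theorem extends it to $\sigma$. For every such $\sigma$, the function $\lambda$ vanishes on $U$.

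A node $(i,v,b)$ of $\bar a$ has $v\in U$, so $\gamma_j$ maps it to $(i,\sigma v,b)$.

For $i<k$ with $i\ne j$, we have $\lambda_{i-1}+\lambda_i=0$. So $\gamma_j$ maps $(i,\beta_u)$ to $(i,\beta_{\sigma u})$.

If $j\ne k$, then $\lambda_{k-1}+\lambda_k=\lambda$, and
$$(q_\varepsilon+\beta_u+\lambda)\circ\sigma^{-1}=q_{\varepsilon'}+\beta_{\sigma u}.$$
So $\gamma_j$ maps $(k,q_\varepsilon+\beta_u)$ to $(k,q_{\varepsilon'}+\beta_{\sigma u})$. ∎

### A.3 Transporting terms

Let $\Gamma$ act on a set $T$ of terms. From now on, a *support* of $t\in T$ is a set of moving constants whose pointwise stabilizer in $\Gamma$ fixes $t$. A tuple $\bar a$ *covers* $t$ if $t$ has a support that consists of fewer than $k$ entries of $\bar a$. Such a support misses some class $L_j$.

A term may have several supports, and together they may meet all $k$ classes. The next claim shows that they still agree on where the term should be sent.

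**Claim 3.** Let $m>2d+3$, and let $\bar a,\bar a'$ have length at most $d$ with $\operatorname{tp}_\varepsilon(\bar a)=\operatorname{tp}_{\varepsilon'}(\bar a')$. For $i=1,2$, let $X_i$ be a support of $t$ that consists of fewer than $k$ entries of $\bar a$. Let $\eta_i\in\Gamma$ map each $a_h\in X_i$ to $a'_h$. Then $\eta_1t=\eta_2t$.

*Proof.* Choose $j_i$ with $X_i\cap L_{j_i}=\emptyset$, and choose $\sigma$ by Claim 2. The maps $\eta_i$ and $\gamma_{j_i}$ agree on $X_i$, so $\eta_it=\gamma_{j_i}t$. If $j_1=j_2$ we are done, so assume $j_1<j_2$.

For $y\in V$, let $\delta_y\in\Gamma$ be the map (2) given by the identity of $V$, with $\lambda_i=\beta_y$ for $j_1\le i<j_2$ and $\lambda_i=0$ otherwise. Then $\delta_{y+y'}=\delta_y\delta_{y'}$. For every choice of $\sigma,\varepsilon,\varepsilon'$ we have
$$\gamma_{j_1}=\gamma_{j_2}\delta_y,\qquad\text{where }\beta_y=q_\varepsilon+q_{\varepsilon'}\circ\sigma.\tag{3}$$
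Let $U$ be the span of the $\varepsilon$-vectors of $\bar a$. For our $\sigma$, the function $\beta_y$ in (3) vanishes on $U$. It therefore suffices to show that $\delta_yt=t$ for every $y\in U^\perp$.

*Case $q_\varepsilon(y)=0$.* The transvection $\tau(x)=x+\beta(y,x)y$ belongs to $\operatorname{Sp}(V)$ and fixes $U$ pointwise. Moreover,
$$q_\varepsilon(\tau x)=q_\varepsilon(x)+\beta(y,x)q_\varepsilon(y)+\beta(y,x)^2=q_\varepsilon(x)+\beta_y(x).$$
Apply Claim 2 to the pair $(\bar a,\bar a)$, with $\varepsilon$ on both sides and $\tau$ in place of $\sigma$. The two automorphisms obtained for $j_1$ and $j_2$ fix $X_1$ and $X_2$ pointwise, respectively. So both fix $t$. By (3) they differ by $\delta_y$, and hence $\delta_yt=t$.

*Case $q_\varepsilon(y)=1$.* Let $S_1$ be spanned by the unit vectors with indices $3,5,\dots,2m-1$, and $S_2$ by those with indices $4,6,\dots,2m$. The form $q_\varepsilon$ vanishes on both spaces, each has dimension $m-1$, and $\beta$ pairs them perfectly.

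In each $S_i$, the vectors orthogonal to $U$ and to $y$ form a subspace of dimension at least $m-d-2$. These two dimensions add up to more than $m-1$, so the two subspaces are not orthogonal to each other. Choose $y_1,y_2$ in them with $\beta(y_1,y_2)=1$.

Then $q_\varepsilon(y+y_1+y_2)=1+1=0$. So $y$ is the sum of the three vectors $y_1$, $y_2$ and $y+y_1+y_2$, each of which lies in $U^\perp$ and falls under the first case. ∎

Suppose that $m>2d+3$, and that $\bar a,\bar a'$ have length at most $d$ with $\operatorname{tp}_0(\bar a)=\operatorname{tp}_1(\bar a')$. If $\bar a$ covers $t$ through a support $X$, define the *transport* of $t$ as $t^*=\eta t$, where $\eta\in\Gamma$ maps each $a_h\in X$ to $a_h'$. Such an $\eta$ exists by Claim 2. By Claim 3, $t^*$ depends neither on $X$ nor on $\eta$. Transport has three further properties.

- **(T1)** The term $t^*$ does not change if the two tuples are extended to tuples of equal type and length at most $d$, or are cut down to corresponding subtuples that still cover $t$. Indeed, the same $X$ and $\eta$ can be used for the shorter and the longer pair.
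- **(T2)** The tuple $\bar a'$ covers $t^*$ through $\eta X$. Transport in the opposite direction, which is also well defined by Claim 3, sends $t^*$ to $\eta^{-1}t^*=t$. In particular, transport is injective.
- **(T3)** If $\Gamma$ fixes $t$, then $t$ has empty support and $t^*=t$.

### A.4 Invariance of cardinality formulas

Let $s\ge k$ and $d=(s+1)k$. Choose $m>2d+3$ large enough for Claim 1. This choice depends only on $k$ and $s$.

Let $G$, $e$ and $T$ be as in Lemma 3. Restrict the action of Definition 2 to $\Gamma$, and extend it to $T$ by fixing the remaining terms. Then $\Gamma$ fixes every term mentioned in $e$. Since $\Gamma$ also fixes the auxiliary nodes, every fact of $G$ and every term in $T$ has a support of fewer than $k$ moving constants.

For $p\le s+1$, call $\bar t,\bar t'\in T^p$ *linked* if there are $\bar a,\bar a'$ of length at most $pk$ such that $\operatorname{tp}_0(\bar a)=\operatorname{tp}_1(\bar a')$, the tuple $\bar a$ covers each $t_i$, and $t_i^*=t'_i$ for all $i$.

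Corresponding subtuples of linked tuples are linked: keep one support for each remaining term and use (T1). The tuples $\bar\ell_0$ and $\bar\ell_1$ are linked, with $\bar a=\bar\ell_0$ and $\bar a'=\bar\ell_1$, because each moving constant supports itself and $k\ge2$.

**Claim 4.** Let $e'$ be a subformula of $e$, and let $\bar t,\bar t'$ be linked assignments to its free variables. Then $e'(\bar t)\simeq e'(\bar t')$.

*Proof.* We use induction on $e'$. Let $\bar a,\bar a'$ witness the link. Their length is at most $sk$.

1. *The constant $1$, addition, multiplication and tests for zero.* These preserve similarity.

2. *Equalities.* Transport is injective by (T2), and it fixes the terms mentioned in $e$ by (T3).

3. *Atoms.* Let $F$ and $F'$ be the facts given by the two assignments. The arguments of $F'$ are the transports of the arguments of $F$. If neither fact occurs in $G$, both values are zero.

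   Suppose that $F$ occurs in $G$, and let $\bar b$ list a support of $F$ of size less than $k$. By Claim 1 there is a $\bar b'$ with $\operatorname{tp}_0(\bar a\bar b)=\operatorname{tp}_1(\bar a'\bar b')$. By Claim 2, some $\gamma\in\Gamma$ maps $\bar b$ to $\bar b'$. The tuple $\bar b$ supports every argument of $F$, so (T1) gives $F'=\gamma F$. Thus $F$ and $F'$ have the same cardinality. If $F'$ occurs in $G$, the same argument applies in the opposite direction by (T2).

4. *Summation, $e'=\sum_xe''$.* Fix an orbit $O\subseteq T$ of $\Gamma$ and a similarity class $\kappa$. Similarity is preserved by addition and multiplication, so it suffices to prove
$$\big|\{t\in O:e''(\bar t,t)\in\kappa\}\big|\simeq\big|\{t\in O:e''(\bar t',t)\in\kappa\}\big|.\tag{4}$$

   Choose $t_0\in O$ and a tuple $\bar c$ that lists a support of $t_0$ of size less than $k$. Let $B$ be the orbit of $\bar c$. For $\bar b=\gamma\bar c$, put $\langle\bar b\rangle=\gamma t_0$. This is well defined because $\bar c$ supports $t_0$, and $\bar b$ supports $\langle\bar b\rangle$. The map $\bar b\mapsto\langle\bar b\rangle$ from $B$ onto $O$ commutes with $\Gamma$, so all its fibres have the same size $\nu$. The two sides of (4) are therefore $|B_0|/\nu$ and $|B_1|/\nu$, where
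$$B_0=\{\bar b\in B:e''(\bar t,\langle\bar b\rangle)\in\kappa\},\qquad B_1=\{\bar b\in B:e''(\bar t',\langle\bar b\rangle)\in\kappa\}.$$

   Let $\bar b,\bar b'$ be any tuples of moving constants of the same length as $\bar c$, with $\operatorname{tp}_0(\bar a\bar b)=\operatorname{tp}_1(\bar a'\bar b')$. By Claim 2, $\bar b'=\gamma\bar b$ for some $\gamma\in\Gamma$. So $\bar b\in B$ if and only if $\bar b'\in B$. In that case $\langle\bar b\rangle^*=\gamma\langle\bar b\rangle=\langle\bar b'\rangle$, and the tuples $(\bar t,\langle\bar b\rangle)$ and $(\bar t',\langle\bar b'\rangle)$ are linked. The induction hypothesis gives
$$\bar b\in B_0\iff\bar b'\in B_1.\tag{5}$$

   By Claim 1, every type of such an extension that occurs on one side also occurs on the other. Together with (5), this shows that there is one set $\Theta$ of types with
$$B_0=\{\bar b:\operatorname{tp}_0(\bar a\bar b)\in\Theta\},\qquad B_1=\{\bar b':\operatorname{tp}_1(\bar a'\bar b')\in\Theta\}.$$
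   Claim 1 now gives $\operatorname{val}|B_0|=\operatorname{val}|B_1|$. The integers $|B_0|/\nu$ and $|B_1|/\nu$ then have the same valuation, which proves (4). ∎
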